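\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}

\title{Gram-Gauss-Newton Method Revisited: A Short Proof of Quadratic
Convergence for Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gram-Gauss-Newton (GGN) method of Cai et al.\ converges quadratically on
wide two-layer networks with smooth activations. The existing proofs confine
the whole trajectory to a neighborhood of the initialization. In this paper, we
give a proof that examines a single step: the least eigenvalue of the Gram
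matrix, minus a fixed multiple of the residual norm, cannot decrease once it is
positive. Hoeffding's inequality shows that it is positive at initialization,
and the theorem follows. The complete argument takes about a page and needs
only width $\Omega(n^2\log(2n/\delta)/\lambda_0^2)$, which removes both the term
$n^4/\lambda_0^4$ and the input dimension from the original requirement. A
companion argument proves linear convergence of mini-batch GGN without a
diagonalizability assumption, and lowers the factor $n^{18}$ in its width to
$n^5$ at any fixed confidence level.
\end{abstract}

\section{Introduction}

Convergence proofs for wide neural networks mostly follow one plan, suggested
by the neural tangent kernel (NTK) of \citet{jacot} and carried out for
gradient descent by \citet{du}. One chooses a ball around the initialization
and shows that the Gram matrix is positive definite throughout the ball. One
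then proves that the loss decays while the iterates are inside, and sums the
step lengths to confirm that they never leave.

\citet{cai} applied this plan to a second-order algorithm, the
Gram-Gauss-Newton (GGN) method. Their main theorem (Theorem~1 there) concerns
$n$ data points in $\R^d$ whose limiting kernel has least eigenvalue
$\lambda_0>0$. It says that if a two-layer network has width
\begin{equation}\label{eq:oldwidth}
M=\Omega\left(\max\left(\frac{n^4}{\lambda_0^4},
\frac{n^2d\log(16n/\delta)}{\lambda_0^2}\right)\right),
\end{equation}
then with probability $1-\delta$ every Gram matrix $G_t$ is invertible and the
residuals $r_t$ tend to zero, with $\norm{r_{t+1}}\le C\norm{r_t}^2/\sqrt M$
for some $C$ independent of $M$. Neither conclusion mentions the distance from
the initialization, so we ask:
\begin{center}
\textit{Can GGN be analyzed without keeping track of where the parameters are?}
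\end{center}
We show that it can. If $L$ is a Lipschitz constant of the Jacobian, then
\[
\lmin(G_t)-2L\norm{r_t}
\]
is nondecreasing in $t$, provided that it starts positive. Whatever a step
costs in the least eigenvalue is paid for by the drop in the residual, and
checking this amounts to expanding one square. We obtain the theorem of Cai et
al.\ with a smaller width and a smaller constant (Theorem~\ref{thm:full}). Its
entire proof is in Appendices~\ref{app:prep} and~\ref{app:full}. We also treat
their second result, on mini-batches (Theorem~\ref{thm:mini}); the proof of
Theorem~\ref{thm:full} does not depend on that part.

\subsection{Related Works}

For neural networks, the closest analyses besides \citet{cai} are those of
\citet{zhang} and \citet{xu}. The former proves linear convergence of the same
update, with a step size, for ReLU networks. Like us, it works with
perturbations of the Jacobian. The latter proves quadratic convergence for
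physics-informed networks, and remarks that for regression the constant
$C=O(n^{3/2}/\lambda_0^2)$ of Cai et al.\ improves to
$O(n^{3/2}/\lambda_0^{3/2})$. Both bound the total movement of the weights.
\citet{brand} reduce the cost of a GGN step, and \citet{riedl} study Newton's
method in the overparameterized limit. Our entrywise estimate of the initial
Gram matrix is the one of \citet{du}, also used by Cai et al.

In numerical analysis, the GGN update is the pseudoinverse Newton method of
\citet{benisrael}, and positivity of our quantity is a form of the
Newton--Kantorovich condition. We claim no novelty for that condition.
Theorems of this type for underdetermined systems are proved by
\citet{polyak}, who use the same one-step estimates as we do and sum a doubly
exponential series inside a ball, and by \citet{goncalves}, who compare the
iterates with a scalar majorizing sequence. Such a theorem, combined with our
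Lemma~\ref{lem:init}, would also give the improved full-batch width. Our
quantity is modeled on the discriminant of Kantorovich's majorizing parabola
\citep[see][]{ortega}, whose conservation is implicit in the recurrences of
\citet{kantorovich}. The simplification comes from evaluating the discriminant
on the actual iterates and making it the only induction hypothesis.

Mini-batch GGN is a nonlinear block Kaczmarz method. See \citet{martinez} for
such methods on underdetermined systems, and \citet{goldshlager} for the link
with subsampled natural gradients. We borrow from the theory of cyclic
projections \citep{bauschke} the device of bounding the error by the distance
traveled in one sweep.

\section{Nonlinear Least Squares and the Gram-Gauss-Newton Method}

Given data $(x_i,y_i)_{i=1}^n$ and a model $f(w,x)$ with $w\in\R^m$, let
\[
F(w)=\bigl(f(w,x_i)-y_i\bigr)_{i=1}^n,\qquad
J(w)=F'(w)\in\R^{n\times m},\qquad G(w)=J(w)J(w)^\top .
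\]
The loss is $\frac12\norm{F(w)}^2$. Norms are Euclidean for vectors and
spectral for matrices. We write $r_t,J_t,G_t$ for the values of $F,J,G$ at the
iterate $w_t$, and $J^\dagger=J^\top(JJ^\top)^{-1}$ when $J$ has full row rank.
Full-batch GGN takes the shortest step that solves the linearized equations:
\begin{equation}\label{eq:full}
w_{t+1}=w_t-J_t^\dagger r_t .
\end{equation}
Mini-batch GGN does the same for the equations in a batch
$B_t\subseteq\{1,\dots,n\}$:
\begin{equation}\label{eq:mini}
w_{t+1}=w_t-J_{t,B_t}^\dagger r_{t,B_t}.
\end{equation}
Here the subscript $B_t$ selects rows, and the matrix to be inverted is
$G_{t,B_t}=J_{t,B_t}J_{t,B_t}^\top$.

\section{A Short Analysis of the Gram-Gauss-Newton Method}

Section~\ref{sec:disc} introduces the monotone quantity,
Section~\ref{sec:conv} states the theorems, and Section~\ref{sec:compare}
compares them and their proofs with the original ones.

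\subsection{The Discriminant}\label{sec:disc}

For the parabola $p(x)=\rho-sx+\frac L2x^2$, the number $p'(x)^2-2Lp(x)$ does
not depend on $x$. It is the discriminant $s^2-2L\rho$, and its sign decides
whether $p$ has a root. For a map $F$ with an $L$-Lipschitz Jacobian we
therefore define
\begin{equation}\label{eq:phi}
\Phi(w)=\lmin(G(w))-2L\norm{F(w)} .
\end{equation}
Among all such maps, the parabola is the worst case for a Newton step, both
for the new residual and for the new slope. So the quantity that is conserved
on the parabola is nondecreasing in general.

\subsection{Convergence for Overparameterized Neural Networks}\label{sec:conv}

\paragraph{Neural network structure.} The setting is that of \citet{cai}:
\[
f(w,x)=\frac1{\sqrt M}\sum_{q=1}^M a_q\,\sigma(\ip{w^{(q)}}{x}),\qquad
w=(w^{(1)},\dots,w^{(M)})\in\R^{Md}.
\]
The initial weights $w_0^{(q)}\sim\mathcal N(0,I_d)$ and the uniform signs
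$a_q\in\{\pm1\}$ are all independent, and the signs are not trained. We fix a
constant $\kappa\ge1$ such that $\sigma$ and $\sigma'$ are $\kappa$-Lipschitz
and $|\sigma(0)|,\norm{x_i},|y_i|\le\kappa$. From now on, $C$ is a sufficiently
large constant. It depends only on $\kappa$, as do the constants $c>0$ and
those in $O(\cdot)$. The failure probability is any $\delta\in(0,1)$.

\begin{asmp}[Nondegenerate Limiting Kernel]\label{asmp}
The $n\times n$ matrix with entries
\[
K_{ij}=\E_{v\sim\mathcal N(0,I_d)}
\bigl[\ip{x_i}{x_j}\,\sigma'(\ip v{x_i})\,\sigma'(\ip v{x_j})\bigr]
\]
has least eigenvalue $\lambda_0>0$.
\end{asmp}

Note that $\lambda_0\le K_{11}\le\kappa^4$. The main theorem is as follows.

\begin{thm}[Quadratic Convergence of Full-batch GGN]\label{thm:full}
Under Assumption~\ref{asmp}, let
\begin{equation}\label{eq:width}
M\ge C\,\frac{n^2\log(2n/\delta)}{\lambda_0^2}.
\end{equation}
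With probability at least $1-\delta$, the iteration \eqref{eq:full} has the
following properties for every $t\ge0$.

1) $G_t$ is invertible, with $\lmin(G_t)\ge\lambda_0/2$.

2) $\norm{r_{t+1}}\le\frac14\norm{r_t}$, so the loss tends to zero, and
\[
\norm{r_{t+1}}\le\frac{\kappa^3\sqrt n}{\lambda_0\sqrt M}\,\norm{r_t}^2 .
\]
\end{thm}

For mini-batches, an \emph{epoch} is a set of times $\{Tk,\dots,Tk+k-1\}$. We
require the $k$ batches of each epoch to partition the data. The partition and
its order may change between epochs.

Cai et al.\ consider the \emph{cyclic} case, in which the same consecutive
batches are used in every epoch. They state their bound through the
Gauss--Seidel matrix $A=I-G_0N^{-1}$, where $N$ is the block lower triangular
part of $G_0$, diagonal blocks included. They assume that $A=P^{-1}QP$ with $Q$
diagonal, and put $\mu=\norm P\norm{P^{-1}}$. We need this assumption only in
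part 3 below, which gives a bound of their form.

\begin{thm}[Linear Convergence of Mini-batch GGN]\label{thm:mini}
Under Assumption~\ref{asmp}, let
\[
M\ge C\,\frac{k^2n^3\log(2/\delta)}{\lambda_0^3},\qquad
\gamma=\frac{\lambda_0}{128\kappa^4nk}.
\]
With probability at least $1-\delta$, we have
$\norm{r_0}=O(\sqrt{n\log(2/\delta)})$ and the iteration \eqref{eq:mini} has
the following properties for all $t,T\ge0$.

1) $G_{t,B_t}$ is invertible, with $\lmin(G_{t,B_t})\ge\lambda_0/8$.

2) $\norm{r_{Tk}}\le\kappa^2\sqrt{8n/\lambda_0}\;e^{-\gamma T}\norm{r_0}$.

3) In the cyclic case, if $A$ is diagonalizable and
$M\ge C\mu^2k^4n^8\log(2/\delta)/\lambda_0^8$, then also
\[
\norm{r_{Tk}}\le\mu\,(1-\gamma/4)^T\norm{r_0}.
\]
\end{thm}

\paragraph{Proof sketch for Theorems~\ref{thm:full} and~\ref{thm:mini}.}
The Jacobian is Lipschitz on the whole parameter space, with
$L=O(\sqrt{n/M})$. The entries of $G_0$ and the numbers $f(w_0,x_i)/\sqrt M$
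are averages over neurons. If all of them are within
$\varepsilon\ge\kappa/\sqrt M$ of their means, then
$\Phi(w_0)\ge\lambda_0-O(n\varepsilon)$. Monotonicity of $\Phi$ then gives
Theorem~\ref{thm:full}. For Theorem~\ref{thm:mini}, a mini-batch step is an
orthogonal projection of the full-batch step from the same point. By
Pythagoras' theorem it shortens the full-batch step that remains to be taken,
up to an error controlled by $L$.

\subsection{Comparison with the Original Analysis}\label{sec:compare}

Condition \eqref{eq:oldwidth} implies \eqref{eq:width}, so
Theorem~\ref{thm:full} contains Theorem~1 of \citet{cai} for all
$n,d,\lambda_0$ and $\delta$. The original proof has four preparatory lemmas
followed by an induction on both position and residual. Ours uses no bound on
the norm of a Gaussian matrix, no concentration theorem for Lipschitz
functions, no upper bound on $\norm{J_t}$, and no comparison of $G_t$ with
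$G_0$. Unlike both that proof and the Kantorovich-type proofs cited above, it
has no radius to choose, no series to sum and no auxiliary sequence.

Theorem~2 of \citet{cai} replaces the first term of \eqref{eq:oldwidth} by
$\mu^2n^{18}/\lambda_0^{16}$ and asserts that
$\norm{r_{Tk}}\le\mu\sqrt n\,(1-\Omega(\lambda_0^2/n^2))^T$. Here $\sqrt n$
stands for a bound on $\norm{r_0}$, and it must carry a constant depending on
$\delta$. Indeed, for $n=d=1$, $x_1=1$, $y_1=0$ and $\sigma(z)=z$, we have
$\mu=\lambda_0=1$, while $r_0$ is standard normal at every width. With
constants allowed to depend on $\delta$, their statement follows from
Theorem~\ref{thm:mini}, because $k\le n$ and $\lambda_0\le\kappa^4$. Their
width suffices with a constant independent of $\delta$ as long as
$\log(2/\delta)=O(n^6/\lambda_0^8)$; we do not claim this for smaller $\delta$.

\section{Conclusion and Discussions}

Quadratic convergence of GGN follows from the monotonicity of one explicit
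function of the current iterate. The network enters only through the Lipschitz
constant of its Jacobian and the inequality $\Phi(w_0)\ge\lambda_0/2$. The
argument does rely on the Lipschitz constant being global. When several layers
are trained this usually fails, and some control of the position of the
iterates would be needed again. We also do not know whether mini-batch GGN
converges at the full-batch width \eqref{eq:width}.

\appendix

\section{Preparations for the Proofs}\label{app:prep}

\paragraph{Notations and standard facts.}
Let $s(J)=\min_{\norm v=1}\norm{J^\top v}=\sqrt{\lmin(JJ^\top)}$.
\begin{itemize}
\item[(F1)] By the triangle inequality, $s(J')\ge s(J)-\norm{J'-J}$. If
$s(J)>0$, then $JJ^\dagger=I$, and $\norm{J^\dagger}=1/s(J)$ because
$(J^\dagger)^\top J^\dagger=(JJ^\top)^{-1}$.
\item[(F2)] If $J=F'$ is $L$-Lipschitz, integration along a segment gives
$\norm{F(w-u)-F(w)+J(w)u}\le\frac L2\norm u^2$.
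\item[(F3)] Suppose $|Z|\le\kappa^4(1+|g|)$ for a standard normal $g$. By
Hoeffding's inequality for sub-Gaussian variables
\citep[Theorem~2.6.2 and Lemma~2.6.8]{vershynin}, the average of $M$
independent copies of $Z$ differs from $\E Z$ by more than $\varepsilon$ with
probability at most $2e^{-cM\varepsilon^2}$, for every $\varepsilon>0$.
\end{itemize}

\begin{lem}[Smoothness and Initialization]\label{lem:init}
(a) Each $\nabla F_i$ is $\kappa^3/\sqrt M$-Lipschitz, and $J$ is $L$-Lipschitz
with $L=\kappa^3\sqrt{n/M}$.

(b) With this $L$, condition \eqref{eq:width} implies
$\Phi(w_0)\ge\lambda_0/2$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
(a) The $q$-th block of $\nabla F_i(w)$ is
\begin{equation}\label{eq:grad}
M^{-1/2}a_q\,\sigma'(\ip{w^{(q)}}{x_i})\,x_i ,
\end{equation}
a $\kappa^3/\sqrt M$-Lipschitz function of $w^{(q)}$. Sum the squared
differences over $q$, and then over $i$.

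(b) By \eqref{eq:grad}, $(G_0)_{ij}$ is an average of $M$ i.i.d.\ variables
with mean $K_{ij}$, bounded by $\kappa^4$. Likewise, $f(w_0,x_i)/\sqrt M$ is
the average of the i.i.d.\ variables $a_q\sigma(\ip{w_0^{(q)}}{x_i})$, each of
mean zero and bounded by $\kappa+\kappa^2|g|$ for a standard normal $g$. Put
$\varepsilon=\lambda_0/(10\kappa^3n)$. By (F3) and \eqref{eq:width}, all these
averages are within $\varepsilon$ of their means, except with probability at
most $2(n^2+n)e^{-cM\varepsilon^2}\le\delta$. Condition \eqref{eq:width} also
gives $|y_i|\le\kappa\le\varepsilon\sqrt M$. Hence
$\norm{G_0-K}\le n\varepsilon$ and $\norm{r_0}\le2\varepsilon\sqrt{nM}$, so
\[
\Phi(w_0)\ge\lambda_0-n\varepsilon-4\kappa^3n\varepsilon\ge\lambda_0/2 .
\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

We show by induction that $\Phi(w_t)\ge\lambda_0/2$. For $t=0$ this is the
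event of Lemma~\ref{lem:init}(b). Suppose that it holds at time $t$. With
$s=s(J_t)$ and $\rho=\norm{r_t}$, it reads
\begin{equation}\label{eq:hyp}
s^2\ge\lambda_0/2+2L\rho .
\end{equation}
So $G_t$ is invertible, and the step $u=J_t^\dagger r_t$ satisfies $J_tu=r_t$
and $\norm u\le\rho/s$. By (F2) and (F1),
\begin{equation}\label{eq:step}
\norm{r_{t+1}}\le\frac{L\rho^2}{2s^2},\qquad
s(J_{t+1})\ge s-\frac{L\rho}s>0 .
\end{equation}
Therefore
\[
\Phi(w_{t+1})\ge\Bigl(s-\frac{L\rho}s\Bigr)^2-\frac{L^2\rho^2}{s^2}
=s^2-2L\rho=\Phi(w_t).
\]
This completes the induction and proves part 1. By \eqref{eq:hyp}, we have
$s^2\ge2L\rho$ and $s^2\ge\lambda_0/2$. Inserting these in turn into
\eqref{eq:step} gives $\norm{r_{t+1}}\le\rho/4$ and
$\norm{r_{t+1}}\le L\rho^2/\lambda_0$, which is part 2. \qed

\section{Proof of Theorem~\ref{thm:mini}}

We first prove a deterministic statement about a general map $F$.

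\begin{lem}[Mini-batch Steps with a Lipschitz Jacobian]\label{lem:mini}
Let $F:\R^m\to\R^n$ have an $L$-Lipschitz Jacobian, with
$\norm{\nabla F_i}\le h$ everywhere for each $i$ and $s(J_0)\ge2\alpha>0$. Put
\[
\gamma=\frac{\alpha^2}{16h^2nk},\qquad
R=\frac{12hk\sqrt n}{\alpha^2}\norm{r_0}.
\]
If $LR\le\alpha$, then the iteration \eqref{eq:mini} is well defined, and for
all $t,T\ge0$,
\[
s(J_t)\ge\alpha,\qquad\norm{w_t-w_0}\le R,\qquad
\norm{r_{Tk}}\le\frac{h\sqrt n}\alpha\,e^{-\gamma T}\norm{r_0}.
\]
\end{lem}

\begin{proof}
Since $h\ge s(J_0)\ge2\alpha$, we have $\gamma\le1/64$ and
$\norm{r_0}/\alpha\le R/2$.

Whenever $s(J_t)>0$, both the full step $e_t=J_t^\dagger r_t$ and the actual
step $u_t=w_t-w_{t+1}$ are defined. As $r_t=J_te_t$, the vector
$u_t=J_{t,B_t}^\dagger J_{t,B_t}e_t$ is an orthogonal projection of $e_t$. Put
$\theta_t=\norm{u_t}/\norm{e_t}\in[0,1]$, with $\theta_t=1$ if $e_t=0$. Then
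\begin{equation}\label{eq:pyth}
\norm{e_t-u_t}=\sqrt{1-\theta_t^2}\,\norm{e_t}\le(1-\theta_t^2/2)\norm{e_t}.
\end{equation}
Let $s_t=2\alpha-L\sum_{j<t}\norm{u_j}$, so that $s(J_t)\ge s_t$ by (F1), and
let $\pi_t=\prod_{j<t}(1-\theta_j^2/4)$. We prove by induction that
\begin{equation}\label{eq:ind}
s_t\ge\alpha,\qquad s_t\norm{e_t}\le\pi_t\norm{r_0}.
\end{equation}
For $t=0$ this follows from (F1). Assume it for all times up to $t$.

\emph{Step 1: decay of $\pi$.} Let $E\subseteq\{0,\dots,t\}$ be an epoch and
$\Lambda=\sum_{j\in E}\norm{u_j}$. Each index $i$ lies in a batch $B_l$ with
$l\in E$, and then $F_i(w_l)=\ip{\nabla F_i(w_l)}{u_l}$. Thus for every
$j\in E$,
\[
|F_i(w_j)|\le h\norm{u_l}+h\norm{w_j-w_l}\le2h\Lambda,
\qquad\text{so}\qquad\norm{e_j}\le2h\sqrt n\,\Lambda/\alpha .
\]
Since $\sum_{j\in E}\norm{u_j}^2\ge\Lambda^2/k$, we get
$\sum_{j\in E}\theta_j^2\ge4\gamma$. (If some $e_j$ vanishes, this holds
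because $\theta_j=1$.) Hence $\pi_j\le e^{-\gamma\lfloor j/k\rfloor}$ for
$j\le t$.

\emph{Step 2: the first half of \eqref{eq:ind}.} Step 1 gives
$\sum_{j\le t}\pi_j\le2k/\gamma$. Also
$\sum_{j\le t}\theta_j^2\pi_j=4\sum_{j\le t}(\pi_j-\pi_{j+1})\le4$. By
\eqref{eq:ind} and the Cauchy--Schwarz inequality,
\[
\sum_{j\le t}\norm{u_j}\le\frac{\norm{r_0}}\alpha\sum_{j\le t}\theta_j\pi_j
\le\frac{\norm{r_0}}\alpha\sqrt{\frac{8k}\gamma}\le R .
\]
Therefore $s_{t+1}\ge2\alpha-LR\ge\alpha$.

\emph{Step 3: the second half of \eqref{eq:ind}.} By (F2), $r_{t+1}$ is within
$\frac L2\norm{u_t}^2$ of $J_t(e_t-u_t)$. So
\[
r_{t+1}=J_{t+1}(e_t-u_t)+\xi,\qquad
\norm\xi\le L\norm{u_t}\norm{e_t-u_t}+\tfrac L2\norm{u_t}^2 .
\]
Apply $J_{t+1}^\dagger$. As $J_{t+1}^\dagger J_{t+1}$ is an orthogonal
projection, $\norm{e_{t+1}}\le\norm{e_t-u_t}+\norm\xi/s_{t+1}$. Since
$s_{t+1}+L\norm{u_t}=s_t$, it follows that
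\[
s_{t+1}\norm{e_{t+1}}\le s_t\norm{e_t-u_t}+\tfrac L2\theta_t^2\norm{e_t}^2
\le(1-\theta_t^2/4)\,s_t\norm{e_t}.
\]
The last inequality uses \eqref{eq:pyth} and
$L\norm{e_t}\le L\norm{r_0}/\alpha\le LR/2\le s_t/2$.

The induction is complete. The bound on $\norm{w_t-w_0}$ comes from Step 2,
and the bound on $\norm{r_{Tk}}$ from $\norm{r_t}\le h\sqrt n\norm{e_t}$,
\eqref{eq:ind} and Step 1.
\end{proof}

\paragraph{Formal proof of parts 1 and 2.}
We have $\log(4n/\delta)\le2n\log(2/\delta)$ and $\lambda_0\le\kappa^4$, so
Lemma~\ref{lem:init}(b) applies with $\delta/2$ in place of $\delta$. It gives
$\lmin(G_0)\ge\lambda_0/2$ with probability at least $1-\delta/2$.

By (F3), each $X_i=f(w_0,x_i)$ satisfies $\Pr(|X_i|>x)\le2e^{-cx^2}$ for $x>0$,
and so $\E e^{cX_i^2/2}\le3$. By convexity,
$\E\exp(\frac c{2n}\sum_iX_i^2)\le3$. Markov's inequality now gives
$\norm{r_0}=O(\sqrt{n\log(2/\delta)})$ with probability at least $1-\delta/2$.

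We work on the intersection of these two events. In Lemma~\ref{lem:mini} take
$\alpha=\sqrt{\lambda_0/8}$ and $h=\kappa^2$, which is allowed by
\eqref{eq:grad}. Then $\gamma$ is as in the theorem, and
$R=O(kn\sqrt{\log(2/\delta)}/\lambda_0)$. The assumed width ensures
$LR=\kappa^3R\sqrt{n/M}\le\alpha$. The lemma gives part 2, and also part 1
because $G_{t,B_t}$ is a principal submatrix of $G_t$.

\paragraph{Formal proof of part 3.}
Here we use the observation of \citet{cai} that an epoch is a perturbed
Gauss--Seidel sweep. Fix an epoch, with residual $r$ at its start and $r^+$ at
its end. Write its steps as $u_j=J_{j,B_j}^\top z_j$, and let $\bar J_j$ be the
mean of $J$ over the segment $[w_j,w_{j+1}]$. Then
\begin{equation}\label{eq:gs}
G_{j,B_j}z_j=r_{j,B_j},\qquad r_{j+1}=r_j-\bar J_jJ_{j,B_j}^\top z_j .
\end{equation}
Let $\tilde G$ have the block columns $\bar J_jJ_{j,B_j}^\top$. Let $\tilde N$
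be block lower triangular, with diagonal blocks $G_{j,B_j}$ and the blocks of
$\tilde G$ below them. Stacking the $z_j$ into $z\in\R^n$ turns \eqref{eq:gs}
into $\tilde Nz=r$ and $r^+=r-\tilde Gz$.

The matrix $N+N^\top$ is $G_0$ plus its block diagonal part, so
$N+N^\top\succeq\frac{\lambda_0}2I$ and $\norm{N^{-1}}\le4/\lambda_0$. For the
affine map $w\mapsto v+J_0(w-w_0)$ we have $\tilde G=G_0$ and $\tilde N=N$, so
each epoch multiplies the residual by $A$. Lemma~\ref{lem:mini} with $L=0$
gives $\norm{A^Tv}\le(h\sqrt n/\alpha)e^{-\gamma T}\norm v$ for all $v$ and all
powers $T$. Hence the spectral radius of $A$, which equals $\norm Q$, is at
most $e^{-\gamma}\le1-\gamma/2$.

For the network, all gradients in \eqref{eq:gs} are taken within distance $R$
of $w_0$. By Lemma~\ref{lem:init}(a), the entries of $\tilde G-G_0$ and
$\tilde N-N$ are at most $2\kappa^5R/\sqrt M$ in absolute value. With the width
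assumed in part 3, both matrices have norm at most
\[
\eta=\frac{2\kappa^5nR}{\sqrt M}
=O\Bigl(\frac{\lambda_0^3}{\sqrt C\,\mu kn^2}\Bigr).
\]
For large $C$ we have $\eta\le\lambda_0/8$, so
$\norm{\tilde N^{-1}}\le8/\lambda_0$. Thus $r^+=\tilde Ar$ with
$\tilde A=I-\tilde G\tilde N^{-1}$. Using $\norm{G_0}\le\kappa^4n$, and again
taking $C$ large,
\[
\norm{\tilde A-A}
\le\eta\norm{\tilde N^{-1}}+\norm{G_0}\norm{\tilde N^{-1}}\,\eta\,\norm{N^{-1}}
\le\frac{40\kappa^4n\eta}{\lambda_0^2}\le\frac\gamma{4\mu}.
\]
Consequently
$\norm{Pr^+}\le(\norm Q+\mu\norm{\tilde A-A})\norm{Pr}\le(1-\gamma/4)\norm{Pr}$.
Iterating over $T$ epochs gives
$\norm{r_{Tk}}\le\mu(1-\gamma/4)^T\norm{r_0}$. \qed

\end{document}
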